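# Configurational Sampling by Langevin Integrators at Stepsizes up to the Stability Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error expansions for Langevin integrators assume a stepsize that is small compared with every period of the system, whereas molecular simulations use stepsizes comparable with the period of a bond vibration. We determine what is sampled in the second regime. For potentials $V+\varepsilon^{-2}W$ and any stepsize $\delta t=\tau\varepsilon$ below the linear stability limit, we show that the configurational bias of BAOAB at friction $\gamma$ is $O(\gamma^{-1}+\delta t)$, uniformly in the stiffness and with no nonresonance hypothesis. The bound improves to $O(\gamma^{-2}+\delta t^2)$ when the normal modes vary smoothly. The ABOBA, OBABO and Euler–Maruyama methods converge instead to a different, explicit distribution. At fixed friction BAOAB is also biased in the stiff limit: we identify the limit process and compute its $\gamma^{-2}$ error. Finally, we prove that a simple change of thermostat gives bias $O(\delta t)$ at every fixed friction, still with one force evaluation per step.

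**keywords:** molecular dynamics; Langevin dynamics; sampling bias; stiff potentials; Fixman potential.

## 1 Introduction

Consider a molecular model with potential energy $U$ on a periodic box $\Omega$. With the masses and $k_BT$ scaled to one, its configurational Gibbs distribution has density proportional to $e^{-U}$. Averages over this distribution are commonly computed by discretizing Langevin dynamics,
$$
dq=p\,dt,\qquad dp=-\nabla U(q)\,dt-\gamma p\,dt+\sqrt{2\gamma}\,dB .
$$
Leimkuhler and Matthews [1] expanded the invariant measures of several splitting methods in powers of the stepsize $\delta t$ and of $1/\gamma$. They found that for the method BAOAB the $\delta t^2$ term of the configurational error disappears at high friction.

Such an expansion does not describe the stepsizes used in practice. These are limited by the fastest vibration, and the product of $\delta t$ with its frequency is of order one. Experiments show that BAOAB nevertheless remains unusually accurate [2, 3]. Its exactness for harmonic potentials cannot be the whole explanation, since ABOBA has the same property [2].

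To study this regime we take
$$
U=V+\varepsilon^{-2}W,\qquad \delta t=\tau\varepsilon, \tag{1}
$$
where $W$ contains the stiff terms, such as bond stretches, and we keep $\tau$ fixed as $\varepsilon\to0$. No expansion in $\tau$ is made. There are three conclusions.

1. The cancellation found in [1] has a counterpart at every stable $\tau$. As the friction grows, however slowly compared with $1/\varepsilon$, BAOAB samples the correct distribution, apart from a logarithmic requirement on $\gamma$ close to the stability limit. ABOBA and OBABO multiply the density by $\det(I-\tau^2W''/4)^{1/2}$.
2. At fixed friction, BAOAB holds each vibration at a temperature that depends on its frequency. This produces a bias of order $\gamma^{-2}$ that survives as $\varepsilon\to0$.
3. This bias is removed by a thermostat that damps the vibrations strongly while leaving the slow motion at friction $\gamma$.

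The expansions of [1] were made rigorous in [4], and the infinite friction method was interpreted as a postprocessed scheme in [5]. These results, and quantitative bounds such as [6], depend on derivatives of $U$ that diverge in (1). The stiff limit of the exact dynamics is studied in [7–10]. For the Verlet method without a thermostat, Hairer and Lubich [11] found modified actions and energies at finite $\tau$, and the resonance at the threshold $\sqrt3$ that appears below is discussed in [12]. Noisy gradient descent near a manifold of minima is analysed in [13, 14], and a related logarithmic determinant occurs in [13]. We know of no earlier result on the bias of a Langevin splitting in the regime (1) that is uniform in the friction.

The method in item 3 is a generalized Langevin version of BAOAB in the sense of [15], and thermostats aimed at high frequencies were used in [16] to suppress resonances. What is new here is its exactness in the stiff limit. Our proofs use Poisson equations as in [17], perturbed test functions as in [18], and an entropy production argument modelled on [19].

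Section 2 describes the methods and states the results. Section 3 proves the bound that is uniform in the friction. Sections 4 and 5 treat fixed friction and the modified method, and Section 6 works out two model problems.

## 2 Background

Let $\Omega$ be a flat torus of dimension $d$, and let $V,W\in C^\infty(\Omega)$ with $W\ge0$. We assume that $M=\{W=0\}$ is a connected submanifold of codimension $k$, with $0<k<d$. We also assume that for $y\in M$ the kernel of $H(y)=W''(y)$ is exactly $T_yM$. The nonzero eigenvalues of $H$ are $\omega_1^2,\dots,\omega_k^2$, and $\omega_{\max}$ is the largest value of any $\omega_j$ on $M$. Throughout, $\tau>0$ is fixed and satisfies the linear stability condition
$$
\tau\omega_{\max}<2 .
$$

Define a probability measure on $M$ by
$$
\mu_\tau(dy)\propto e^{-V(y)}\prod_{j=1}^k\frac{(1-\tau^2\omega_j(y)^2/4)^{1/2}}{\omega_j(y)}\;dy . \tag{2}
$$
Setting $\tau=0$ gives Fixman's distribution $\mu_0$ [7]. By Laplace's method, the Gibbs average of a smooth function $\varphi$ is $\mu_0(\varphi)+O(\varepsilon^2)$. Thus $\mu_0$ is the correct answer.

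We say that *the modes are smooth* if near each point of $M$ there is a smooth orthonormal normal frame $e_1,\dots,e_k$ with $He_j=\omega_j^2e_j$. The frequencies may cross. The condition holds when their multiplicities are constant, and it passes from single molecules to a system of molecules when $W$ is a sum over molecules.

### 2.1 Timestepping methods

The standard methods consist of a Verlet step $\Psi:(q,p)\mapsto(q',p')$ followed by the thermostat step
$$
p\leftarrow cp+\sqrt{1-c^2}\,R,\qquad c=e^{-\gamma\delta t},
$$
with independent standard normal vectors $R$. BAOAB uses the *position form* of the Verlet step, while ABOBA and OBABO use the *velocity form*. The formulas and the recorded samples $x_n$ are given in the Appendix. We allow $\gamma=\infty$. Then BAOAB becomes the limit method of [1], and OBABO becomes the Euler–Maruyama method, both with timestep $\delta t^2/2$.

Put
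$$
g=1-c,\qquad \eta=\delta t/g,\qquad\text{so that}\qquad \max(\gamma^{-1},\delta t)\le\eta\le\gamma^{-1}+\delta t .
$$
The angle through which mode $j$ turns in one step is $\theta_j=2\arcsin(\tau\omega_j/2)\in(0,\pi)$. We also set
$$
b_j=\frac2\tau\tan\frac{\theta_j}2\quad\text{(position form)},\qquad b_j=\frac{\sin\theta_j}{\tau}\quad\text{(velocity form)}.
$$

For $q$ near $M$, let $y=\pi(q)$ be the nearest point of $M$, and let $v$ be the component of $p$ tangent to $M$ at $y$. Put $\hat q=(q-y)/\varepsilon$, and let $w$ be the normal vector with eigencomponents $w_j=b_j\hat q_j$. We write
$$
\zeta=(w,p),\qquad z=(y,\zeta),\qquad I_j=\frac{w_j^2+p_j^2}{2b_j}.
$$
Matrix functions of $H$ are smooth even where eigenvalues cross, so $z$ is a smooth system of coordinates.

The modified method has parameters $\kappa\in(0,1)$ and $\kappa'=\sqrt{1-\kappa^2}$. It stores a momentum $u$ and performs
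$$
\begin{aligned}
p_n&=\kappa u_n+\kappa's_n, & x_n&=q_n+\tfrac{\delta t}2p_n,\\
q_{n+1}&=x_n+\tfrac{\delta t}2\big(p_n-\delta t\,\nabla U(x_n)\big), & u_{n+1}&=c\big(u_n-\kappa\,\delta t\,\nabla U(x_n)\big)+\sqrt{1-c^2}\,R_n ,
\end{aligned} \tag{3}
$$
where the $s_n$ are further independent standard normal vectors. The value $\kappa=1$ would give BAOAB. We call (3) the *high-pass method*.

### 2.2 Statement of the results

We assume that the initial position and momentum have a density bounded by
$$
C_0\,\varepsilon^{-k}\exp\big(-(|p|^2+\operatorname{dist}(q,M)^2/\varepsilon^2)/C_0\big). \tag{4}
$$
This includes the canonical distribution, and also starts confined to a fixed small patch of $M$. For $\varphi\in C^\infty(\Omega)$ let
$$
A_N(\varphi)=\mathbb E\,\frac1N\sum_{n<N}\varphi(x_n).
$$
Fix $\gamma_0>0$. The letters $C$ and $a$ denote large and small positive constants that may depend on $V,W,\tau,\gamma_0,C_0,\varphi$. Except in Theorem 3 and its proof, they do not depend on $\gamma$. They never depend on $\varepsilon$ or $N$, and $\varepsilon$ is always sufficiently small.

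**Theorem 1.** *Let $\mu=\mu_0$ for BAOAB, and $\mu=\mu_\tau$ for ABOBA and OBABO. Put $\Lambda=1/(\eta\,\delta t)$ if $\tau\omega_{\max}<\sqrt3$, and $\Lambda=\eta^{-2}$ otherwise. For all $\gamma\in[\gamma_0,\infty]$ and $N\ge1$,*
$$
|A_N(\varphi)-\mu(\varphi)|\le C\Big(\eta+\frac1{N\eta\,\delta t}+Ne^{-a\Lambda}\Big). \tag{5}
$$
*If the modes are smooth, or if $\gamma\,\delta t\ge1$, the first term $\eta$ may be replaced by $\eta^2$.*

The second term in (5) is the relaxation of the initial condition. The third bounds the probability of a numerical instability. For $\tau\omega_{\max}<\sqrt3$ it is negligible over exponentially long runs at any friction. Above that value, runs of polynomial length in $1/\varepsilon$ are covered once $\gamma\gg\sqrt{\log(1/\varepsilon)}$.

**Theorem 2.** *Suppose that $\tau\omega_{\max}<\sqrt3$. Suppose also that everywhere on $M$ the $\theta_j$ are distinct and $\theta_i\ne\theta_j+\theta_l$ for all $i,j,l$. Fix $\gamma<\infty$, and let $\varepsilon\to0$ with $N\delta t\to\infty$ and $\delta t\log N\to0$. For BAOAB, ABOBA and OBABO, the laws of $(y,v,I)$ averaged over $n<N$ are tight. Each limit $\nu$ satisfies $\int\mathcal LF\,d\nu=0$ for all smooth $F$ with polynomially bounded derivatives, where*
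$$
\mathcal L=v\cdot\nabla_y-\Big(\nabla V+\sum_j\frac{I_j\nabla\theta_j}\tau\Big)\cdot\nabla_v+\gamma(\Delta_v-v\cdot\nabla_v)+\gamma\sum_j\Big(\frac{I_j}{b_j}\partial_{I_j}^2+\Big(\frac1{b_j}-I_j\Big)\partial_{I_j}\Big). \tag{6}
$$

Here $v\cdot\nabla_y$ generates the geodesic flow on $M$. In (6), mode $j$ acts on the slow variables through the energy $\theta_jI_j/\tau$. BAOAB relaxes this energy to $(\theta_j/2)\cot(\theta_j/2)$ rather than to $1$. Proposition 6 below computes the resulting bias and shows that the rate $\gamma^{-2}$ in Theorem 1 is sharp.

**Theorem 3.** *Fix $\gamma\in(0,\infty)$ and $\kappa\in(0,1)$, and let $(q_0,u_0)$ satisfy (4). For every $l\ge1$ and $N\ge1$, the high-pass method satisfies*
$$
|A_N(\varphi)-\mu_0(\varphi)|\le C\Big(\delta t+\frac1{N\delta t}\Big)+C_lN\varepsilon^l .
$$

This holds on the whole range $\tau\omega_{\max}<2$, with no assumption on resonances or on the smoothness of the modes.

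## 3 Expansion of the Transition Operator

If $V=0$ and $W$ is replaced by its quadratic Taylor polynomial at $y$, then $\Psi$ acts on $\zeta$ by a rotation, which we call $\mathrm{Rot}$. It fixes $v$ and maps
$$
(w_j,p_j)\mapsto(w_j\cos\theta_j+p_j\sin\theta_j,\;-w_j\sin\theta_j+p_j\cos\theta_j).
$$
The standard normal law of $\zeta$ is invariant under both $\mathrm{Rot}$ and the thermostat. We write $\Pi$ for the mean over this law at fixed $y$.

A *polynomial* is a function $f(y,\zeta)$ that is polynomial in $\zeta$ with coefficients smooth in $y$. All degrees are bounded by a fixed number, and $\|f\|_j$ denotes the $C^j$ norm of the coefficients. We call $f$ *centred* if $\Pi f=0$. Odd polynomials are centred.

**Lemma 1.** *For $\varepsilon(1+|\zeta|)$ small and $f$ of degree $D$,*
$$
f\circ\Psi=\sum_{j<l}\varepsilon^j\mathcal T_jf+O\big(\varepsilon^l\|f\|_l(1+|\zeta|)^{D+l}\big).
$$
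*Here $\mathcal T_0f=f\circ\mathrm{Rot}$, and $\mathcal T_jf$ is a polynomial of degree at most $D+j$ with $\|\mathcal T_jf\|_i\le C\|f\|_{i+j}$. The operator $\mathcal T_j$ preserves parity for even $j$ and reverses it for odd $j$.*

*Proof.* In the variables $(q,\varepsilon p)$, the map $\Psi$ is a Verlet step of length $\tau$ for the potential $W+\varepsilon^2V$. Hence $(y',\varepsilon\zeta')$ is a smooth function of $(y,\varepsilon\zeta,\varepsilon^2)$, equal to $(y,0)$ at $(y,0,0)$. Taylor's formula gives the expansion. The symmetry $(\varepsilon,\zeta,\zeta')\mapsto(-\varepsilon,-\zeta,-\zeta')$ gives the parities. ∎

Let $\mathcal O_cf=\mathbb Ef(y,w,cp+\sqrt{1-c^2}R)$. This operator preserves degree and parity. The transition operator and its frozen version are
$$
\mathcal Pf=(\mathcal O_cf)\circ\Psi,\qquad \mathcal P_0f=(\mathcal O_cf)\circ\mathrm{Rot}.
$$

Let $L$ be $\mathrm{Rot}$ followed by $p\mapsto cp$. In one mode, write $(w_1,p_1)=\mathrm{Rot}(w,p)$ and $p_2=-w_1\sin\theta+cp_1\cos\theta$. Two applications of $L$ reduce $w^2+p^2$ by $(1-c^2)(p_1^2+p_2^2)$, and multiply $|v|^2$ by $c^4$. Since $\sin\theta$ is bounded below, we have, mode by mode,
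$$
|L^2\zeta|^2\le(1-ag)|\zeta|^2 . \tag{7}
$$

### 3.1 Calculation of the mean force

Write $\mu=e^{-G}dy$ for the measure in Theorem 1, and put $\mathcal A=\Delta_M-\nabla G\cdot\nabla$.

Let $y+\varepsilon\xi$ be the first point at which $\Psi$ evaluates the force. Thus $\xi=\hat q+\tau p/2$ in the position form, and $\xi=\hat q$ in the velocity form. Let $\xi^+$ and $p^+$ be the leading terms of $(q'-y)/\varepsilon$ and $p'$. Their tangential parts are $\tau v$ and $v$.

At the force point,
$$
\varepsilon\nabla U=H\xi+\varepsilon\big(\nabla V+\tfrac12W'''[\xi,\xi]\big)+O(\varepsilon^2),
$$
and $H\xi$ is normal to $M$. For $\psi\in C^\infty(M)$ and a tangent field $X$, Taylor expansion therefore gives
$$
\begin{aligned}
\mathcal T_1\psi&=\tau\,v\cdot\nabla\psi,\\
\mathcal T_2\psi&=\tfrac12(\psi\circ\pi)''[\xi^+,\xi^+]-\tfrac{\tau^2}2\big(\nabla V\cdot\nabla\psi+\tfrac12W'''[\xi,\xi,\nabla\psi]\big),\\
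\mathcal T_1(X\cdot p)&=\tau(D_vX)\cdot p^+-\tau\big(\nabla V\cdot X+\tfrac12W'''[\xi,\xi,X]\big).
\end{aligned} \tag{8}
$$
Here $D$ is the directional derivative of a function on $M$ with values in the ambient space. In the velocity form, the last term of the third line is the mean of its values for $\xi$ and $\xi^+$.

**Lemma 2.** *We have $\Pi\mathcal T_2\psi=\frac{\tau^2}2\mathcal A\psi$ and $\Pi\mathcal T_1(\nabla\psi\cdot p)=\tau\mathcal A\psi$.*

*Proof.* Under $\Pi$, the vector $v$ is independent of the normal variables, so mixed terms vanish. The form $(\psi\circ\pi)''$ is zero on pairs of normal vectors and equals the Hessian of $\psi$ on tangent vectors. This gives the Laplacian in the first identity, and $(D_v\nabla\psi)\cdot v$ gives it in the second.

Differentiating $t^THt'=0$ along $M$, for tangent fields $t,t'$, shows that $W'''$ vanishes on three tangent vectors. It remains to evaluate $\frac12\operatorname{tr}(\Sigma\,D_XH)$, where $\Sigma$ is the covariance of the normal part of $\xi$. Its eigenvalues are
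$$
\frac1{b_j^2}+\frac{\tau^2}4=\frac1{\omega_j^2}\quad\text{(position form)},\qquad \frac1{b_j^2}=\frac1{\omega_j^2(1-\tau^2\omega_j^2/4)}\quad\text{(velocity form)}. \tag{9}
$$
In the velocity form, $\xi^+$ has the same normal covariance. The identity $D_X\operatorname{tr}h(H)=\operatorname{tr}(h'(H)D_XH)$ now gives $\frac12\operatorname{tr}(\Sigma D_XH)=D_X(G-V)$ in both cases. ∎

Equation (9) explains the difference between the methods. The mean force depends on the variance at the point *where the force is evaluated*. BAOAB has the correct variance there, whereas ABOBA has it only at the recorded point.

### 3.2 Stability

At fixed friction the damping per step is $O(\varepsilon)$, which is also the size of the nonlinear terms. We therefore need a modified energy. Define the smooth quadratic polynomial
$$
E_0=\tfrac12|v|^2+\sum_j\frac{\theta_jI_j}\tau .
$$
It is comparable with $|\zeta|^2$ and invariant under $\mathrm{Rot}$.

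**Lemma 3.** *If $\tau\omega_{\max}<\sqrt3$, there is a cubic form $E_1(y,\zeta)$ such that $\Psi$ changes $E_0+\varepsilon E_1$ by $O\big(\varepsilon^2|\zeta|^4+\varepsilon(1+|\zeta|)\big)$.*

*Proof.* The potential $V$ contributes only to the second error term, so take $V=0$. Work in the variables $Z=(q,\varepsilon p)$. Then $\Psi$ is a symplectic map independent of $\varepsilon$, and it fixes every point of $M\times\{0\}$.

Regard $\varepsilon^2E_0$ as a function $\hat E_0(Z)$, with Hamiltonian flow $\phi^t$. At a point $(y,0)$, the linearized flow turns mode $j$ at speed $\theta_j/\tau$ and translates the tangential position by $tv$. Hence $\Theta=\phi^{-\tau}\circ\Psi$ is symplectic, fixes $M\times\{0\}$, and has derivative equal to the identity there. It follows that
$$
\Theta((y,0)+Z)=(y,0)+Z+\mathbb J\nabla K_y(Z)+O(|Z|^3), \tag{10}
$$
where $\mathbb J$ is the symplectic matrix and $K_y$ is a cubic form depending smoothly on $y$. Since $D\Theta$ is constant along $M\times\{0\}$, the form $K_y$ does not depend on the tangential position. It is therefore a cubic form in $\zeta$.

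Let $\mathcal D$ denote differentiation of such forms along the linearized flow, so that $e^{\tau\mathcal D}$ is composition with $\mathrm{Rot}$. By (10),
$$
\hat E_0\circ\Psi-\hat E_0=\hat E_0\circ\Theta-\hat E_0=-\mathcal DK_y+O(|Z|^4).
$$
The eigenvalues of $\tau\mathcal D$ are $i$ times sums of three elements of $\{0,\pm\theta_j\}$. The hypothesis says that $\theta_j<2\pi/3$, so they lie in the disc of radius $2\pi$, where $\lambda/(e^\lambda-1)$ is analytic. Thus
$$
E_1=\mathcal D(e^{\tau\mathcal D}-1)^{-1}K_y
$$
is well defined and smooth in $y$, even at resonances between modes. It satisfies $E_1\circ\mathrm{Rot}-E_1=\mathcal DK_y$, which cancels the cubic term. Dividing by $\varepsilon^2$ proves the lemma. ∎

For a small constant $r$, let $\mathcal G=\{|\zeta|^2\le r^2\Lambda\}$, and let $n_*$ be the first $n$ with $z_n\notin\mathcal G$. Since $\eta\ge\delta t$, we have $\varepsilon|\zeta|\le r/\tau$ on $\mathcal G$.

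**Lemma 4.** *If $r$ is small enough, then*
$$
\mathbb E\big[e^{a|\zeta_n|^2};\,n\le n_*,\ n_*>0\big]\le C\qquad\text{and}\qquad\mathbb P(n_*=n)\le Ce^{-a\Lambda}\qquad\text{for all }n .
$$

*Proof.* Put $E_2=E_0+E_0\circ L$. By (7), $E_2\circ L\le E_2-ag|\zeta|^2$. Moreover $E_2-2E_0$ is $g$ times a polynomial with bounded norms.

Let $\mathcal E=E_2+2\varepsilon\chi(\varepsilon\zeta)E_1$, taking $E_1=0$ if $\tau\omega_{\max}\ge\sqrt3$. The cutoff $\chi$ equals one near the origin. Its support is small enough that $\mathcal E$ is comparable with $|\zeta|^2$, and $\mathcal E$ has bounded Hessian in $p$. We take $r$ small compared with this support.

Let $Y$ be the value of $\mathcal E$ after applying $\Psi$ and then $p\mapsto cp$. Lemmas 1 and 3 give, on $\mathcal G$,
$$
Y\le\mathcal E-ag|\zeta|^2+Cg\varepsilon|\zeta|^3+C\varepsilon(1+|\zeta|)+C\begin{cases}\varepsilon^2|\zeta|^4,&\tau\omega_{\max}<\sqrt3,\\ \varepsilon|\zeta|^3,&\text{otherwise.}\end{cases}
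$$
Recall that $\varepsilon=g\eta/\tau$. By the choice of $\Lambda$, the cubic and quartic terms are at most $Crg|\zeta|^2$. Since $\eta$ is bounded, we obtain $Y\le(1-ag)\mathcal E+Cg$ for small $r$.

Adding the noise gives $\mathcal E(z_{n+1})\le Y+\sqrt{1-c^2}\,\ell\cdot R+Cg|R|^2$, where $\ell$ is determined by $z_n$ and $|\ell|^2\le CY$. For small $\beta>0$, Gaussian integration yields
$$
\mathbb E\big[e^{\beta\mathcal E(z_{n+1})}\mid z_n\big]\le e^{\beta(1+C\beta g)Y+Cg}\le e^{Cg}\big(e^{\beta\mathcal E(z_n)}\big)^{1-ag}.
$$
By Jensen's inequality, $m_n=\mathbb E[e^{\beta\mathcal E(z_n)};\,n\le n_*,\,n_*>0]$ satisfies $m_{n+1}\le e^{Cg}m_n^{1-ag}$. Since $m_0\le C$ by (4), the sequence is bounded. Markov's inequality gives the second claim for $n\ge1$, and (4) gives it for $n=0$. ∎

Define
$$
\langle f\rangle=\frac1N\sum_{n<N}\mathbb E[f(z_n);\,n<n_*].
$$
In proving Theorem 1 we may assume that
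$$
N\eta\,\delta t\ge1,\qquad Ne^{-a\Lambda}\le1, \tag{11}
$$
since otherwise (5) is trivial. After decreasing $a$, Lemma 4 and the Cauchy–Schwarz inequality show that the event $n=n_*$ contributes $O(\|f\|_0/N)$ to the expectation of a polynomial $f(z_n)$, for each $n\ge1$. Telescoping then gives
$$
\langle\mathcal Pf-f\rangle=O(\|f\|_0/N). \tag{12}
$$

### 3.3 Equilibration of the fast variables

Inverting $I-\mathcal P_0$ directly loses a factor $1/g$ for each derivative in $y$ near a resonance. The following entropy estimate avoids that loss.

**Lemma 5.** *Under (11), every centred polynomial satisfies $|\langle f\rangle|\le C(\eta\|f\|_0+\varepsilon\|f\|_1)$.*

*Proof.* Let $\nu_*=\varepsilon^{-k}e^{-|\zeta|^2/2}dq\,dp$, with $q$ restricted to a tubular neighbourhood of $M$. Its mass is bounded. For a measure $\nu=h\nu_*$, put $\operatorname{Ent}(\nu)=\int h\log h\,d\nu_*\ge-C$. Let $\mathcal H(\nu)$ be the relative entropy of $\nu$ with respect to the product of its $q$-marginal and the standard normal law in $p$.

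Let $\nu_n$ be the law of $z_n$ restricted to $\{n<n_*\}$. By (4), $\operatorname{Ent}(\nu_0)\le C$. Let $\mathcal H_n$ be the value of $\mathcal H$ on the image of $\nu_n$ under $\Psi$, and let $\bar{\mathcal H}$ be the average of $\mathcal H_n$ over $n<N$. The passage from $\nu_n$ to $\nu_{n+1}$ has three stages.

- The map $\Psi$ preserves $dq\,dp$. It changes $\operatorname{Ent}$ by $\frac12\int(|\zeta|^2\circ\Psi-|\zeta|^2)\,d\nu_n=\frac\varepsilon2\int\mathcal T_1|\zeta|^2\,d\nu_n+O(\varepsilon^2)$.
- The thermostat fixes the $q$-marginal. It reduces $\mathcal H$ to at most $c^2\mathcal H_n$, by the decay of entropy along the Ornstein–Uhlenbeck semigroup [20]. It therefore lowers $\operatorname{Ent}$ by at least $g\mathcal H_n$.
- Restriction to $\mathcal G$ raises $\operatorname{Ent}$ by at most $\nu_*(\mathcal G^c)\le C/N$, because $-h\log h\le1$.

Summing over $n$, we find
$$
g\bar{\mathcal H}\le\varepsilon\,\big|\langle\mathcal T_1|\zeta|^2\rangle\big|+C(\varepsilon^2+1/N). \tag{13}
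$$

Next let $f$ be any polynomial, and let $\nu$ be the law just after the thermostat. The operator $\mathcal O_0$ is the Gaussian mean over $p$. The squared Hellinger distance is at most the relative entropy, so the Cauchy–Schwarz inequality and Lemma 4 give
$$
\Big|\int(f-\mathcal O_0f)\,d\nu\Big|\le C\|f\|_0\sqrt{\mathcal H_n}.
$$
The function $\mathcal O_0f$ depends only on $q$, which the thermostat does not change. Thus
$$
\int\mathcal O_0f\,d\nu=\int(\mathcal O_0f)\circ\Psi\,d\nu_n=\int\mathcal Kf\,d\nu_n+O(\varepsilon\|f\|_1),\qquad \mathcal Kf:=(\mathcal O_0f)\circ\mathrm{Rot}.
$$
Averaging over $n$ bounds $|\langle f-\mathcal Kf\rangle|$ by $C\big(\|f\|_0(\sqrt{\bar{\mathcal H}}+1/N)+\varepsilon\|f\|_1\big)$.

The operator $\mathcal K$ preserves centred polynomials and is triangular with respect to degree. Its eigenvalues on centred polynomials are zero or nonempty products of the $\cos\theta_j$. Hence $I-\mathcal K$ has an inverse there that is smooth in $y$ and independent of $\gamma$. Consequently, for centred $f$,
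$$
|\langle f\rangle|\le C\big(\|f\|_0(\sqrt{\bar{\mathcal H}}+1/N)+\varepsilon\|f\|_1\big). \tag{14}
$$

Apply (14) to the odd polynomial $\mathcal T_1|\zeta|^2$. Then (13) becomes $g\bar{\mathcal H}\le C(\varepsilon\sqrt{\bar{\mathcal H}}+\varepsilon^2+1/N)$. Since $\varepsilon/g=\eta/\tau$, and $1/(Ng)\le\eta^2$ by (11), we get $\bar{\mathcal H}\le C\eta^2$. Substitution in (14) finishes the proof. ∎

### 3.4 Marginal distribution

*Proof of Theorem 1.* Since $M$ is compact and connected, there is a smooth $\psi$ with $\mathcal A\psi=\varphi|_M-\mu(\varphi)$. Take $f=\psi+\eta\,\nabla\psi\cdot p$. The terms of first order in $\mathcal Pf-f$ cancel, because $\eta g=\delta t$. By Lemmas 1 and 2,
$$
\frac{\mathcal Pf-f}{\eta\,\delta t}=\frac{1+c}2\,\mathcal A\psi+Q+\varepsilon Q'+O\big(\varepsilon^2(1+|\zeta|)^4\big),
$$
where
$$
Q=(I-\Pi)\Big(\frac g{\tau^2}\mathcal T_2\psi+\frac c\tau\mathcal T_1(\nabla\psi\cdot p)\Big)
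$$
is a centred even quadratic and $Q'$ is odd. The norms of $Q$ and $Q'$ are bounded uniformly in $c$.

For each method, $\varphi(x_n)$ equals $\varphi(y_n)$ plus $\varepsilon$ times a linear form in $\zeta_n$, up to $O(\varepsilon^2(1+|\zeta_n|^2))$. Combining (12) with Lemmas 4 and 5, and using $\varepsilon\le\eta/\tau$, we obtain
$$
|A_N(\varphi)-\mu(\varphi)|\le C\Big(|\langle Q\rangle|+\eta^2+\frac1{N\eta\,\delta t}+Ne^{-a\Lambda}\Big).
$$
Lemma 5 gives $\langle Q\rangle=O(\eta)$, which proves (5).

For the improved rate, let $f_2$ be the centred quadratic with $(I-\mathcal P_0)f_2=gQ$. Identifying $\zeta^TS\zeta-\operatorname{tr}S$ with the symmetric matrix $S$, this equation reads $S-L^TSL=gQ$. It has a unique solution by (7). We claim that
$$
\|f_2\|_1\le C,\qquad\|f_2\|_2\le C/g. \tag{15}
$$
Given (15), apply (12) to $f_2$. This gives
$$
g\langle Q\rangle=\varepsilon\langle\mathcal T_1\mathcal O_cf_2\rangle+O(\varepsilon^2\|f_2\|_2+1/N).
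$$
The polynomial $\mathcal T_1\mathcal O_cf_2$ is odd, so by Lemma 5 its average is $O(\eta\|f_2\|_1+\varepsilon\|f_2\|_2)=O(\eta)$. Hence $\langle Q\rangle=O(\eta^2)$, as required.

It remains to prove (15). If $g$ is bounded below, it follows from (7). This covers the case $\gamma\,\delta t\ge1$.

Suppose then that $g$ is small and the modes are smooth. On tangent vectors $L$ has the eigenvalue $c$. On mode $j$ its eigenvalues are $\sqrt c\,e^{\pm i\tilde\theta_j}$, where
$$
\cos\tilde\theta_j=\frac{1+c}{2\sqrt c}\cos\theta_j .
$$
The corresponding eigenbases are smooth, uniformly in $c$. In these bases, the entries of $S$ are those of $Q$ multiplied by $g/(1-\lambda\lambda')$, where $\lambda,\lambda'$ are eigenvalues of $L$. These multipliers have uniformly bounded derivatives, except for
$$
\frac g{1-ce^{i\Delta}},\qquad\Delta=\tilde\theta_i-\tilde\theta_j,\quad i\ne j .
$$

By (8), the only terms of $Q$ that couple two normal modes come from $W'''$. They contain the factor
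$$
e_i^T(D_{\nabla\psi}H)e_j=(\omega_j^2-\omega_i^2)\,e_i\cdot D_{\nabla\psi}e_j ,
$$
which is $\Delta$ times a uniformly smooth function. Since $|1-ce^{i\Delta}|\ge a(g+|\Delta|)$, the function $g\Delta/(1-ce^{i\Delta})$ and its first derivative in $\Delta$ are bounded, and its second derivative is $O(1/g)$. This proves (15). ∎

## 4 The Limit Process

*Proof of Theorem 2.* Here $\eta\to1/\gamma$, so (11) holds for small $\varepsilon$ and $\mathbb P(n_*<N)\to0$. Lemma 4 gives tightness and uniform moment bounds. Let $\nu$ be a limit of the averaged laws of $z_n$.

Lemma 1 and (12) also apply to smooth functions with polynomially bounded derivatives, with a larger power of $1+|\zeta|$ in the remainders. Since $\mathcal Pf\to f\circ\mathrm{Rot}$, the measure $\nu$ is invariant under $\mathrm{Rot}$.

Rotating the pairs $(w_j,p_j)$ independently defines an action of a $k$-torus. A harmonic of index $l\in\mathbb Z^k$ is multiplied by $e^{il\cdot\theta(y)}$ under $\mathrm{Rot}$. By hypothesis, this factor differs from $1$ when $0<|l|_1\le3$. Such a harmonic has the form $h\circ\mathrm{Rot}-h$, so its integral against $\nu$ is zero. A function containing only harmonics of order at most three may therefore be replaced by its torus average.

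Let $f=F(y,v,I)$ and $\mathcal O=\Delta_p-p\cdot\nabla_p$. Then $f\circ\mathrm{Rot}=f$, and
$$
\mathcal Pf-f=\varepsilon\mathcal T_1f+\gamma\,\delta t\,(\mathcal Of)\circ\mathrm{Rot}+O(\delta t^2).
$$
Since $N\delta t\to\infty$, (12) gives $\int(\tau^{-1}\mathcal T_1f+\gamma\mathcal Of)\,d\nu=0$. On invariant functions $\mathcal T_1$ obeys the chain rule, so only harmonics of order at most three occur. It remains to compute their torus averages.

The average of $p_j^2$ is $b_jI_j$. Hence the average of $\gamma\mathcal Of$ gives the terms of (6) that contain $\gamma$. In (8), the average of $\xi_j^2$ is $b_jI_j$ times the variance in (9). For both forms of the Verlet step, the average of $\frac12W'''[\xi,\xi,X]$ is therefore $\sum_jI_jD_X\theta_j/\tau$. This gives the first two terms of (6).

Finally, we show that $\mathcal T_1I_j$ has average zero. The contribution of $V$ is linear in $(w_j,p_j)$ and averages to zero, so take $V=0$. Write $\Psi=\phi^\tau\circ\Theta$ as in Lemma 3, and work in the variables $Z$ of that proof, which amounts to setting $\varepsilon=1$.

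By (10), the cubic part of $I_j\circ\Theta-I_j$ is, up to sign, the derivative of $K_y$ along the rotation of mode $j$. Its average vanishes.

For $\phi^\tau$, it suffices to consider the Poisson bracket $\{I_j,E_0\}$. The Hamiltonian field of $I_j$ moves $q$ along the normal $e_j$. It therefore fixes $y$ and all the $I_i$, and changes $E_0$ only through $v$. Up to sign, the bracket is the derivative of $I_j$ with respect to $q$ in the direction $v$. Its leading part is the cubic form
$$
\tfrac12(D_vb_j)\Big(\hat q_j^2-\frac{p_j^2}{b_j^2}\Big)+b_j\hat q_j\,(D_ve_j)\cdot\hat q+\frac{p_j}{b_j}\,(D_ve_j)\cdot p .
$$
The first term averages to zero because $w_j^2$ and $p_j^2$ have the same average. The others do so because $D_ve_j\perp e_j$. To leading order $\phi^t$ acts by the torus action, so the cubic part of $I_j\circ\phi^\tau-I_j$ also has average zero. ∎

## 5 The High-Pass Method

*Proof of Theorem 3.* We use the coordinates $\zeta=(w,u,s)$, and now write $v$ for the tangential part of $u$. The remaining components $\zeta_f=(w,u-v,s)$ are the fast variables.

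A step of (3) has three parts. First, a position Verlet step acts on $(q,p)$ with $\kappa'u-\kappa s$ held fixed. The thermostat then acts on $u$. Finally, $s$ is replaced by a fresh normal vector. Lemma 1 applies to the first part, and with $\gamma$ fixed the transition operator has an expansion
$$
\mathcal P=\mathcal P_0+\delta t\,\mathcal P_1+O(\delta t^2).
$$
The frozen step $\mathcal P_0$ fixes $y$ and $v$, rotates each pair $(w_j,p_j)$, and refreshes $s$. It preserves the standard normal law of $\zeta_f$.

The linear part $L_f(y)$ of this step has spectral radius less than one. Indeed, it is an orthogonal map followed by the projection onto $s=0$. For an eigenvector with eigenvalue of modulus one, $s$ must vanish both before and after the rotation. The rotation then leaves $p$, and hence $u$, unchanged. In a mode with $u_j\ne0$ the eigenvalue would be $1$, and the rotation through $\theta_j\in(0,\pi)$ would have a fixed vector. In a mode with $u_j=0$ we get $w_j\sin\theta_j=0$. So no such eigenvector exists. It follows that $I-\mathcal P_0$ has a smooth inverse on centred polynomials in $\zeta_f$.

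**The averaged generator.** Let $\psi(y,v)$ be smooth with polynomially bounded derivatives. Then $\mathcal P_0\psi=\psi$, and $\mathcal P_1\psi$ is a polynomial of degree at most two in $\zeta_f$.

We average it over $\zeta_f$ using the calculation of (8). The tangential part of $p$ has mean $\kappa v$, and the kick received by $u$ is $\kappa$ times that received by $p$. The normal part of $p$ is standard normal, so the force point has the covariance given by the first formula in (9). The average is therefore $\mathcal L_0\psi$, where
$$
\mathcal L_0=\kappa(v\cdot\nabla_y-\nabla G\cdot\nabla_v)+\gamma(\Delta_v-v\cdot\nabla_v),\qquad e^{-G}dy=\mu_0 .
$$
This generates Langevin dynamics on $M$. Its invariant law has $y$-marginal $\mu_0$.

Let $\psi_1=(I-\mathcal P_0)^{-1}(\mathcal P_1\psi-\mathcal L_0\psi)$, and put $f=\psi+\delta t\,\psi_1$. Then
$$
\mathcal Pf-f=\delta t\,\mathcal L_0\psi+O\big(\delta t^2(1+|\zeta|)^K\big) \tag{16}
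$$
for some $K$. If $\psi$ is a polynomial of degree $2l$, we may take $K=2l+2$.

**Moments.** Let $n_*$ be the first exit time from $\mathcal G=\{|v|\le\varepsilon^{-1/4},\ |\zeta_f|\le\varepsilon^{-1/4}\}$. On $\mathcal G$, the fast variables are updated by $L_f(y)$, Gaussian noise and an error $O(\varepsilon^{1/2})$. The point $y$ moves by $O(\varepsilon^{3/4})$.

The smooth norm $(\sum_i|L_f(y)^i\zeta_f|^2)^{1/2}$ is strictly contracted by $L_f(y)$. Hence all moments of $\zeta_f$ on $\{n\le n_*\}$ are bounded uniformly in $n$. In particular, an exit with $|\zeta_f|>\varepsilon^{-1/4}$ at a given step has probability smaller than any power of $\varepsilon$. Its contribution to any moment is equally small.

Now take $\psi=|v|^{2l}$, so that $\mathcal L_0\psi\le-\gamma l|v|^{2l}+C$. The corrector $\psi_1$ is centred in $\zeta_f$ and has total degree at most $2l+1$. Thus
$$
|\psi_1|\le C(1+|\zeta_f|^2)(1+|v|^{2l}).
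$$
Whenever $|\zeta_f|\le\varepsilon^{-1/4}$, we therefore have $|f-\psi|\le C\varepsilon^{1/2}(1+\psi)$. In particular $f\ge\frac12\varepsilon^{-l/2}$ at an exit through $v$ alone.

On $\mathcal G$, the remainder in (16) is at most $C\delta t\,\varepsilon^{1/2}(1+|\zeta|)^{2l}$. So $m_n=\mathbb E[f(z_n);\,n<n_*]$ satisfies
$$
m_{n+1}+\tfrac12\varepsilon^{-l/2}\,\mathbb P(\text{exit through }v\text{ alone at step }n+1)\le(1-a\,\delta t)m_n+C\delta t .
$$
Since $m_n\ge-C$ and $l$ is arbitrary, all moments on $\{n<n_*\}$ are bounded uniformly in $n$. Also $\mathbb P(n_*=n)\le C_l\varepsilon^l$ for every $l$.

**The Poisson equation.** The operator $\mathcal L_0$ satisfies Hörmander's bracket condition [21], and $1+|v|^2$ is a Lyapunov function for it. Its control system can follow any smooth curve in $M$. Harris's theorem, applied as in [22], gives exponential convergence of its semigroup in the supremum norm with weight $1+|v|^2$. Integrating in time produces a smooth solution of
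$$
\mathcal L_0\psi=\varphi(y)-\mu_0(\varphi),\qquad|\psi|\le C(1+|v|^2).
$$

To bound its derivatives near $(y_0,v_0)$, put $\varrho=(1+|v_0|^2)^{-1}$ and set, in local coordinates,
$$
\Phi(t,y',v')=\psi\big(y_0+\kappa(\varrho^2tv_0+\varrho^3y'),\;v_0+\varrho v'\big).
$$
Then
$$
\varrho^2\mathcal L_0\psi=\big(\partial_t+v'\cdot\nabla_{y'}+A:\nabla_{v'}^2+B\cdot\nabla_{v'}\big)\Phi .
$$
On a fixed small ball, $A$ is uniformly positive definite, and $A$ and $B$ are bounded in $C^\infty$ uniformly in $(y_0,v_0)$. The interior hypoelliptic estimates [21] are uniform over this family of operators. All derivatives of $\psi$ therefore grow at most polynomially in $v$.

Finally, sum (16) for this $\psi$ over $n<\min(N,n_*)$, take expectations and divide by $N\delta t$. The remainder contributes $O(\delta t)$, the end terms contribute $O(1/(N\delta t))$, and exits contribute $O(N\varepsilon^l)$ for every $l$. Since $\varphi(x_n)=\varphi(y_n)+O(\varepsilon|\zeta_n|)$, the theorem follows. ∎

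## 6 Model Problems

**A triatomic molecule.** Take three atoms in a large three-dimensional periodic box, with $V=0$. Near its zero set, let
$$
W=\tfrac12(|r_1-r_0|-1)^2+\tfrac12(|r_2-r_0|-1)^2 .
$$
If $\vartheta$ is the bond angle, then $\cos\vartheta$ is uniform on $[-1,1]$ under $\mu_0$.

The squared frequencies are $2\pm\cos\vartheta$. They cross, but the symmetric and antisymmetric stretches form a smooth frame. For every $\tau^2<4/3$, Theorem 1 shows that BAOAB reproduces the uniform law with bias $O(\gamma^{-2}+\delta t^2)$.

At high friction, ABOBA and OBABO instead give $\cos\vartheta$ a density proportional to
$$
\sqrt{(4/\tau^2-2)^2-\cos^2\vartheta}.
$$
As $\tau$ approaches the stability limit, this becomes the semicircle law. The computed mean of $\cos^2\vartheta$ then tends to $1/4$ instead of $1/3$.

**One slow and one fast coordinate.** Take $W(y,y')=\omega(y)^2(1-\cos y')$ and $V=-\log\omega(y)$ on the two-torus, with $\omega>0$ and $\tau\omega_{\max}<\sqrt3$. Then $\mu_0$ is the uniform law on the circle, and Theorem 2 applies. Integrals without a stated measure are taken with respect to $\mu_0$.

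**Proposition 6.** *For BAOAB, every limit $\nu$ in Theorem 2 satisfies, as $\gamma\to\infty$,*
$$
\int\varphi\,d\nu=\int\varphi+\frac3{4\gamma^2}\operatorname{Cov}_{\mu_0}\Big(\varphi,\ \frac{\tau^2\omega'^2}{4-\tau^2\omega^2}\Big)+O(\gamma^{-4})
$$
*for smooth $\varphi(y)$. The $\gamma^{-2}$ term is nonzero for some $\varphi$ unless $\omega$ is constant.*

*Proof.* Put $\ell=\omega'/\omega$ and $\sigma=\tau^2\omega^2/(4-\tau^2\omega^2)$. Then $b'/b=\ell(1+\sigma)$ and $\sigma'=2\ell\sigma(1+\sigma)$. In the variables $J=bI$ and $S=J-1$, the generator (6) is $\mathcal B+\gamma\mathcal O$, where
$$
\mathcal B=v\partial_y-\ell S\,\partial_v+\ell(1+\sigma)vJ\,\partial_J,\qquad\mathcal O=\partial_v^2-v\partial_v+J\partial_J^2-S\partial_J .
$$
In this proof $\langle\cdot\rangle$ denotes the integral against $\nu$. Its moments are bounded uniformly in $\gamma\ge1$ by Lemma 4.

Call a polynomial in $(v,J)$, with coefficients smooth in $y$, centred if it has mean zero when $v$ is standard normal and $J$ is an independent standard exponential. A centred $P$ equals $-\mathcal O\tilde P$ for a polynomial $\tilde P$ of the same parity in $v$. Stationarity gives
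$$
\gamma\langle P\rangle=\langle\mathcal B\tilde P\rangle. \tag{17}
$$
Thus $\langle P\rangle=O(\gamma^{-1})$. If $P$ is even in $v$, then $\mathcal B\tilde P$ is odd and hence centred, so $\langle P\rangle=O(\gamma^{-2})$.

Choose $\psi$ with $\psi''=\varphi-\int\varphi$. The test functions $\psi$ and $\psi'v$ give
$$
\langle\psi''\rangle=-\langle\psi''(v^2-1)\rangle+\langle\psi'\ell S\rangle. \tag{18}
$$
In particular, $\langle h\rangle=\int h+O(\gamma^{-2})$ for every smooth $h(y)$.

The polynomials $v$, $v^3-3v$ and $vS$ are eigenfunctions of $-\mathcal O$, with eigenvalues $1$, $3$ and $2$. Applying (17) to their products with $h$ yields
$$
\langle hv\rangle=O(\gamma^{-3}),\qquad\langle h(v^3-3v)\rangle=O(\gamma^{-3}),\qquad\langle hvS\rangle=\frac1{2\gamma}\int h\ell\sigma+O(\gamma^{-3}).
$$
Applying (17) next to $h(v^2-1)$ and $hS$ gives, up to $O(\gamma^{-4})$,
$$
\langle h(v^2-1)\rangle=-\frac1{2\gamma^2}\int h\ell^2\sigma,\qquad\langle hS\rangle=\frac1{2\gamma^2}\int\big(h'+h\ell(1+\sigma)\big)\ell\sigma .
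$$
Substituting these in (18) and integrating by parts, we obtain
$$
\langle\psi''\rangle=\frac1{2\gamma^2}\int\Big(2\psi''\ell^2\sigma+\tfrac12\psi'(\ell^2\sigma)'\Big)+O(\gamma^{-4})=\frac3{4\gamma^2}\int\psi''\ell^2\sigma+O(\gamma^{-4}).
$$
This is the stated formula. The function $\ell^2\sigma$ vanishes at a maximum of $\omega$, so it is constant only if $\omega$ is. ∎

## 7 Conclusions

The advantage of BAOAB does not depend on the stepsize being small compared with the vibrational periods. At high friction it reproduces the Fixman distribution throughout the linear stability range, because it evaluates the force at points with the correct vibrational variance. The other splittings retain the error (2), whose first term in $\tau^2$ is the marginal of the ABOBA correction computed in [1].

At moderate friction BAOAB has a bias of order $\gamma^{-2}$, and reducing it by raising $\gamma$ increases the relaxation term in (5). The high-pass method avoids this trade-off in the stiff limit, at the cost of one more random vector per step.

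The results concern the bias of time averages over long runs started near $M$, and not invariant measures that might charge spurious states far from $M$. The constants depend on the dimension and may diverge as $\tau\omega_{\max}\to2$. We have not determined whether the rate $\eta^2$ holds at small $\gamma\,\delta t$ when the modes are not smooth.

## Appendix: Langevin Dynamics Integrators

Write $F=-\nabla U$. Each step applies $\Psi$ to $(q_n,p_n)$ and then sets $q_{n+1}=q'$ and $p_{n+1}=cp'+\sqrt{1-c^2}R_n$. This describes the usual methods with the state read off just after the thermostat. In OBABO, the two adjacent thermostat half-steps are merged.

**Position form (BAOAB).**
$$
x=q+\tfrac{\delta t}2p,\qquad p'=p+\delta t\,F(x),\qquad q'=x+\tfrac{\delta t}2p' .
$$
The recorded sample is $x_n=q_n+\frac{\delta t}2p_n$.

**Velocity form (ABOBA and OBABO).**
$$
\tilde p=p+\tfrac{\delta t}2F(q),\qquad q'=q+\delta t\,\tilde p,\qquad p'=\tilde p+\tfrac{\delta t}2F(q').
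$$
The recorded sample is the midpoint $x_n=(q_n+q_{n+1})/2$ for ABOBA, and $x_n=q_n$ for OBABO.
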